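\documentclass[twoside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ell}{\mathcal{L}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{Folded MLPs at the EOC:\\ Training at Any Depth with Nearly Linear Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient descent on $l$-layer Multilayer Perceptrons (MLPs) of width $m$ with no skip connections or normalization layers. The layer matrices are initialized as random orthogonal matrices, and the activation takes the absolute value of a fraction $\Delta$ of the coordinates. These networks are at the Edge Of Chaos (EOC) and include the absolute value ($\Delta=1$) and MaxMin ($\Delta=\frac12$). Given $n$ inputs at mutual distance at least $\delta$, we prove that, up to logarithmic factors, width $n(1+(\Delta l\delta)^{-1})$ suffices for gradient descent to converge to zero loss at a linear rate. The condition number of the Neural Tangent Kernel (NTK) matrix obeys the same bound along the whole trajectory. Hence neither the width nor the number of steps has to grow with the depth. The result holds in the maximal update scaling with a small feature learning strength that does not vanish as $m$ and $l$ grow. Conversely, if $m\le n/(1+\log n)^3$, then at large depth the condition number is superpolynomial in $n$, so the threshold for conditioning is determined up to logarithmic factors.
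\end{abstract}

\section{Introduction}\label{introduction}

The NTK of \citet{Jacot2018} turns the convergence of gradient descent into a question about a matrix: the loss decays at a linear rate for as long as the NTK matrix stays well conditioned. For MLPs, this has been verified when the width $m$ is large in terms of both the dataset size $n$ and the depth $l$. The width grows exponentially with $l$ in \citet{Du2019} and polynomially in \citet{AllenZhu2019}. \citet{Zou2019} reduced it to order $n^8l^{12}$ for the ReLU, and the recent analysis of \citet{Zhou2026} is still polynomial in $l$. Widths linear in $n$ have been reached at fixed depth by \citet{Nguyen2021} and, for the NTK at initialization, by \citet{Banerjee2023}. \citet{Karhadkar2024} bounded the smallest eigenvalue at initialization for arbitrary separated data.

At infinite width, depth is not an obstacle, provided that the MLP is initialized at the EOC \citep{Poole2016,Schoenholz2017,Hayou2019}. For activations $\phi(s)=as+b|s|$, \citet{Terjek2025a} showed that the inverse cosine distances of the activations grow linearly with depth, at a speed set by $\Delta_\phi=\frac{b^2}{a^2+b^2}$. Quantifying \citet{Xiao2020}, they deduced that for unit inputs the condition number of the limiting NTK matrix tends to $1+\frac n3$. They single out the behavior of this matrix during training in the feature learning regime as the main open direction. At finite width, depth is an obstacle again. With Gaussian weights, the fluctuations of the NTK are exponential in $l/m$ \citep{Hanin2020}, and the concentration bounds of \citet{Terjek2025b} use widths growing quadratically across the layers.

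Orthogonal initialization has long been proposed as a remedy \citep{Pennington2017,Xiao2018}. \citet{Hu2020} proved that it makes the width needed for training independent of depth in \emph{linear} networks. For nonlinear MLPs, it leaves the limiting NTK unchanged \citep{Huang2021}, while expansions in $m^{-1}$ for smooth activations show that it suppresses the growth of finite width corrections \citep{Day2023,Guillen2026,Combette2026}. These expansions do not give convergence guarantees. Skip connections are another way to decouple width from depth \citep{Hayou2023}, but they change the architecture.

Our aim is to determine how much width a plain nonlinear MLP needs when its depth is arbitrary. We replace the weight $\Delta_\phi$ of the absolute value \emph{within each neuron} by the fraction $\Delta$ \emph{of neurons} to which the absolute value is applied. This leaves the cosine map of \citet{Terjek2025a} unchanged and makes every layer a piecewise isometry. Norm preserving activations of this kind were proposed by \citet{Chernodub2016} and \citet{Anil2019}. The following is a simplified form of Theorems~\ref{thm:narrow} and~\ref{thm:training}.

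\begin{theorem}[Main results (simplified)]~\\
Consider $n$ unit inputs with nonnegative inner products and mutual distances at least $\delta$, and an MLP as above of any depth $l\ge(\Delta\delta)^{-1}$, whose width is at least the input dimension and whose output is centered and rescaled.
\begin{itemize}
\item If $m\ge Cn\log^4n$, then with probability $0.99$ gradient descent on all layers reduces the loss by a factor $\epsilon$ in $O(n\log^2n\log\epsilon^{-1})$ steps, and the NTK matrix has condition number $O(n\log^2n)$ throughout. This holds up to a feature learning strength that depends only on $n$.
\item If $m\le n/(1+\log n)^3$ and $l$ is large, then with probability $0.99$ the initial NTK matrix has condition number at least $cn^{-1}\exp(c\log^{3/2}n)$.
\end{itemize}
\end{theorem}

The proofs cannot afford a union bound over the layers, since even a factor $\log l$ in the width would defeat the purpose. We first show in Proposition~\ref{prop:distances} that the linear growth of inverse cosine distances persists at finite width at every depth. Consequently, only about $m$ of the $ml/2$ neurons in the upper half of the network separate any data points. Proposition~\ref{prop:product} expresses the backpropagation inner products through the sign patterns of these neurons, with an error of order $m^{-1}$ rather than $m^{-1/2}$. This is what allows nearly linear width in Theorem~\ref{thm:init}. Finally, in Theorem~\ref{thm:stability} we pull every neuron back to the input space, where the neurons of different layers become independent. The effect of all sign changes during training is then described by one triangular linear system, which we control uniformly.

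We list our contributions in \S~\ref{contributions} and collect notation and standard tools in \S~\ref{preliminaries}. The results are stated and proved in \S~\ref{ntk}, and \S~\ref{limitations} describes what remains open.

\subsection{Contributions}\label{contributions}
We prove
\begin{itemize}
\item two-sided bounds for inverse cosine distances at finite width and arbitrary depth,
\item that the threshold width for a well conditioned NTK at large depth is $n$, up to logarithmic factors,
\item a stability theorem for backpropagation with no depth dependence in the width and
\item global convergence of gradient descent at nearly linear width and any depth, in a regime where the hidden features move.
\end{itemize}

\section{Preliminaries}\label{preliminaries}

We write $[i:j]=\{i,\dots,j\}$. The symbol $\|\cdot\|$ stands for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|X\|_p=(\E|X|^p)^{1/p}$ for the moments of a random variable. We denote the adjoint by $A^*$, the identity by $\Id$, the all-ones vector by $\one$, the outer product by $\otimes$, the entrywise product by $\circ$ and the positive semidefinite order by $\succeq$. The condition number is $\kappa(A)=\lambda_{\max}(A)/\lambda_{\min}(A)\in[1,\infty]$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We state results with probability $0.99$ or similar. Any other constant below $1$ can be obtained by changing $c$ and $C$.

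We use the following standard facts.
\begin{enumerate}
\item[(F1)] (Schur.) If $A,B\succeq0$, then $A\circ B\succeq0$. If moreover $A$ has unit diagonal, then $\lambda_{\min}(A\circ B)\ge\lambda_{\min}(B)$.
\item[(F2)] \citep[Theorem~4.1.1]{Tropp2015} A centered $d_1\times d_2$ matrix $Z$ with jointly Gaussian entries satisfies $\E\|Z\|\le(2\log(d_1+d_2)\max\{\|\E ZZ^*\|,\|\E Z^*Z\|\})^{1/2}$.
\item[(F3)] \citep[Theorem~3.1]{Tropp2011} Let $X_j$ be a finite adapted sequence of $n\times n$ matrices with $0\preceq X_j\preceq R\Id$, and let $\E_{j-1}$ be the conditional expectation given the past. For $\lambda>0$, the probability that $\lambda_{\min}(\sum_jX_j)\le\lambda/2$ and $\lambda_{\min}(\sum_j\E_{j-1}X_j)\ge\lambda$ both hold is at most $ne^{-\lambda/(8R)}$.
\item[(F4)] \citep[Lemma~5.3.2, applied to a net]{Vershynin2018} Let $P$ be the projection onto a uniformly random subspace of $\R^m$ of dimension at least $m/2$. For a fixed plane, with probability at least $1-Ce^{-cm}$ we have $\|Pv\|\ge\|v\|/2$ for all $v$ in the plane.
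\item[(F5)] If $v$ is uniform on the unit sphere of $\R^d$, then $\E e^{\langle v,s\rangle}\le e^{\|s\|^2/(2d)}$ for all $s\in\R^d$.
\end{enumerate}

\section{Finite Width NTK at the EOC}\label{ntk}

\subsection{Folded MLPs}

\begin{definition}[$\Delta$-fold]~\\
Given $m\ge2$ and $r\in[1:m]$, let $\Delta=r/m$ and define $\phi:\R^m\to\R^m$ by $\phi(u)_j=|u_j|$ for $j\le r$ and $\phi(u)_j=u_j$ for $j>r$. A \emph{sign matrix} for $u$ is a diagonal matrix $S$ with entries in $[-1,1]$ such that $Su=\phi(u)$ and $S_{j,j}=1$ for $j>r$.
\end{definition}

The map $\phi$ is $1$-Lipschitz and preserves norms. The sign matrix is unique unless one of the first $r$ coordinates vanishes. In that case, our statements hold for every choice.

\begin{definition}[Folded MLP and its NTK matrix]~\\
Let $l\ge2$, $m\ge m_0$ and $\theta=[A_1,\dots,A_l]$ with $A_1\in\R^{m\times m_0}$, $A_2,\dots,A_{l-1}\in\R^{m\times m}$ and $A_l\in\R^{1\times m}$. For $x\in\R^{m_0}$, define
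\[
h_1=x,\qquad u_k=A_kh_k,\qquad h_{k+1}=\phi(u_k),\qquad N(x,\theta)=u_l.
\]
With $S_k$ a sign matrix for $u_k$, backpropagation computes
\[
b_l=1,\qquad b_k=S_kA_{k+1}^*b_{k+1},\qquad G(x,\theta)=[b_k\otimes h_k:k\in[1:l]].
\]
The NTK matrix over $x_1,\dots,x_n$ is $K(\theta)=[\frac1n\langle G(x_i,\theta),G(x_{i'},\theta)\rangle:i,i'\in[1:n]]$.

At the initial parameter $\theta_0$ the layers are independent, $A_1$ consists of the first $m_0$ columns of a Haar orthogonal matrix, $A_2,\dots,A_{l-1}$ are Haar orthogonal and $A_l$ is uniform on the unit sphere.
\end{definition}

By padding inputs with zeros, we treat $A_1$ as a square Haar orthogonal matrix. Quantities with no parameter indicated are evaluated at $\theta_0$. For a fixed unit input, almost surely all $S_k$ are orthogonal, so that $\|h_k\|=\|b_k\|=1$ and $\|G(x,\theta_0)\|^2=l$.

\begin{remark}[Relation to other activations]~\\
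The expected cosine after one layer, given the cosine $\rho$ before it, is $\rho+\Delta\frac2\pi(\sqrt{1-\rho^2}-\rho\arccos\rho)$. This is the cosine map of \citet{Terjek2025a} with $\Delta_\phi=\Delta$. For $\Delta=1$, $\phi$ is the entrywise absolute value. For $\Delta=\frac12$, it is conjugate by a fixed orthogonal matrix to the MaxMin activation, which sorts pairs of coordinates and thus has the cosine map of the ReLU. Both the initialization and gradient descent are invariant under such a change of basis, so our results hold for MaxMin networks as they stand.
\end{remark}

\begin{definition}[Dataset]\label{def:data}~\\
Throughout, $x_1,\dots,x_n\in\R^{m_0}$ with $n\ge2$ are unit vectors satisfying $\langle x_i,x_{i'}\rangle\ge0$ and $\|x_i-x_{i'}\|\ge\delta>0$ for $i\neq i'$. We set
\[
\Lambda=1+\log n\qquad\text{and}\qquad\mu=\frac{1}{\Lambda^2}\cdot\frac{\Delta l\delta}{1+\Delta l\delta}.
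\]
\end{definition}

The inner products of any unit vectors become nonnegative after adding a bias coordinate, $x\mapsto2^{-1/2}[x,1]$, which divides $\delta$ by $\sqrt2$. Note that $\mu$ \emph{increases} with $l$. Our width condition is
\begin{equation}\label{eq:width}
m\ge C\frac n\mu\log^2\frac n\mu
\end{equation}
for a sufficiently large absolute constant $C$.

\subsection{Inverse Cosine Distances at Finite Width}

We begin with a density comparison in the style of \citet{Diaconis1992}.

\begin{proposition}[Comparison with independent Gaussians]\label{prop:comparison}~\\
Let $m\ge C$, let $(a,a')$ be a uniformly random orthonormal pair in $\R^m$ and let $H\subset[1:m]$ with $|H|\le m/2$. The density of $(a_j,a'_j)_{j\in H}$ is at most $C$ times that of $2|H|$ independent $\mathcal N(0,m^{-1})$ variables.
\end{proposition}
\begin{proof}
The matrix $\sqrt m[a,a']$ is a standard Gaussian $\Gamma\in\R^{m\times2}$ conditioned on $\Gamma^*\Gamma=m\Id$. By Bayes' formula, the ratio of the two densities is $p_{m-|H|}(m\Id-\Gamma_H^*\Gamma_H)/p_m(m\Id)$, where
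\[
p_\nu(M)=\frac{\det(M)^{(\nu-3)/2}e^{-\tr M/2}}{4\pi(\nu-2)!}\qquad(M\succ0)
\]
is the $2\times2$ Wishart density. It is maximal at $M=(\nu-3)\Id$, so Stirling's formula gives $p_\nu\le C\nu^{-3/2}$ and $p_m(m\Id)\ge cm^{-3/2}$.
\end{proof}

For a pair of inputs, the squared cosine distance is $z_k=\frac14\|h_k(x)-h_k(x')\|^2$ and the inverse cosine distance is $w_k=z_k^{-1/2}$. At infinite width, $w_k$ increases by about $\frac{4}{3\pi}\Delta$ per layer \citep{Terjek2025a}. Up to the constant, the same is true of its moments at finite width, up to order proportional to $m$.

\begin{proposition}[Propagation of inverse cosine distances]\label{prop:distances}~\\
Let $x\ne x'$ be unit vectors with $\langle x,x'\rangle\ge0$. Then $z_k$ is nonincreasing, and for all $k\in[1:l]$ we have
\begin{align}
\|w_k^{-1}\|_p&\le\frac{Cp}{1+\Delta k}&&\text{for }p\ge2,\label{eq:upper}\\
\|w_k\|_p&\le w_1+C\Delta k&&\text{for }2\le p\le cm.\label{eq:lower}
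\end{align}
\end{proposition}
\begin{proof}
Monotonicity holds because $\phi$ is $1$-Lipschitz. In particular $z_k\le\frac12$. Condition on the layers before $A_k$ and write $z=z_k$. The half-sum and half-difference of $h_k(x)$ and $h_k(x')$ are orthogonal, so $A_k$ maps them to $\sqrt{1-z}\,a$ and $\sqrt z\,a'$, with $(a,a')$ a uniformly random orthonormal pair. Since $\frac12\big||s+s'|-|s-s'|\big|=\min\{|s|,|s'|\}$, we get
\[
z_{k+1}=z(1-X),\qquad X=\sum_{j\le r}({a_j'}^2-t^{-2}a_j^2)_+,\qquad t=\sqrt{z/(1-z)}\le1.
\]

Each term of $X$ is a $2$-homogeneous function of one row of $A_k$, so its mean is unchanged if the row is replaced by a Gaussian vector with covariance $m^{-1}\Id$. With $\vartheta=2\arcsin\sqrt z$ denoting the angle, this gives $\E[zX]=\frac\Delta\pi(\sin\vartheta-\vartheta\cos\vartheta)$. The derivative of this expression in $z$ is $\frac2\pi\Delta\vartheta\ge\frac4\pi\Delta\sqrt z$, so $\E[zX]\ge\frac{8}{3\pi}\Delta z^{3/2}$. Let $M_k=\E z_k^{p/2}$. Using $z_{k+1}^{p/2}\le z_k^{p/2-1}z_{k+1}$ and Jensen's inequality, we obtain $M_{k+1}\le M_k(1-\frac8{3\pi}\Delta M_k^{1/p})$. Hence $M_{k+1}^{-1/p}\ge M_k^{-1/p}+\frac{8\Delta}{3\pi p}$, which proves \eqref{eq:upper}.

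For \eqref{eq:lower}, it suffices to show that, conditionally on the earlier layers,
\begin{equation}\label{eq:step}
\E(1-X)^{-p/2}\le e^{Cp\Delta t}.
\end{equation}
Indeed, $\Delta t\le1$ and $tw_k\le\sqrt2$, so \eqref{eq:step} gives $\E w_{k+1}^p\le\E(w_k+C\Delta)^p$, and Minkowski's inequality concludes.

Partition $[1:m]$ into five blocks $H_i$ of sizes between $m/6$ and $m/4$. Let $X_i$ be the part of $X$ coming from $H_i$, and let $Y_i=\sum_{j\in H_i}\min\{a_j^2,{a'_j}^2\}$. Since $t\le1$, we have $1-X\ge Y_i$ for each $i$. Write $\E'$ and $\Prob'$ for the law under which all $a_j,a_j'$ are independent $\mathcal N(0,m^{-1})$. Each term of $X$ is at most ${a_j'}^2$ and vanishes unless $|a_j|\le t|a_j'|$. For $0\le s\le m/4$, its exponential moment of order $s$ under $\E'$ is therefore at most $1+Cst/m$, so that
\begin{equation}\label{eq:mgf}
\E'e^{sX_i}\le e^{Cs\Delta t}.
\end{equation}
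Next, $\E'\exp(-s\min\{a_j^2,{a_j'}^2\})\le2\sqrt{m/(2s)}$ for $s>0$. Chernoff's bound with $s=m/y$ gives $\Prob'(Y_i\le y)\le(Cy)^{m/12}$ for $y\le c$, whence
\begin{equation}\label{eq:negative}
\E'Y_i^{-p/2}\le C^p\qquad\text{for }2\le p\le m/12.
\end{equation}

Let $c_1$ be a small constant. If $\Delta t\ge c_1$, then \eqref{eq:step} follows from \eqref{eq:negative} and Proposition~\ref{prop:comparison}. Suppose that $\Delta t<c_1$. On $\{X\le\frac12\}$ we have $(1-X)^{-p/2}\le e^{pX}\le\frac15\sum_ie^{5pX_i}$. Applying Proposition~\ref{prop:comparison} to the nonnegative function $e^{5pX_i}-1$ and using \eqref{eq:mgf}, the expectation of the last sum is at most $1+C(e^{Cp\Delta t}-1)\le e^{C'p\Delta t}$. On $\{X>\frac12\}$, some $X_i$ exceeds $\frac1{10}$, and we bound $1-X$ below by $Y_{i'}$ with $i'\ne i$. Proposition~\ref{prop:comparison} applied to $H_i\cup H_{i'}$ bounds the contribution of each $i$ by
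\[
C\,\Prob'(X_i>\tfrac1{10})\,\E'Y_{i'}^{-p/2}\le C^{p+1}\,\frac{e^{Cm\Delta t}-1}{e^{m/40}-1}\le C'\Delta t,
\]
provided that $c_1$ and $p/m$ are small enough. Adding the contributions proves \eqref{eq:step}.
\end{proof}

A \emph{neuron} is a pair $(k,j)\in[1:l-1]\times[1:r]$. It is \emph{splitting} if the numbers $u_{k,j}(x_i)$, $i\in[1:n]$, do not all have the same sign.

\begin{proposition}[Splitting neurons are rare]\label{prop:splitting}~\\
Let $mf_k$ be the number of splitting neurons in layer $k$ and let $d_k=\max_i\|h_k(x_i)-h_k(x_1)\|$. Then
\[
\|d_k\|_2\le\frac{C\Lambda}{1+\Delta k}\qquad\text{and}\qquad\E f_k\le\frac{C\Lambda^{3/2}}{k}.
\]
\end{proposition}
\begin{proof}
The first bound follows from \eqref{eq:upper} with $p=2\Lambda$, since $n^{1/p}\le C$. For the second, condition on the earlier layers. A row of $A_k$ may be replaced by a standard Gaussian $g$ without changing the law of the signs. Let $h_i^\perp$ be the component of $h_k(x_i)$ orthogonal to $h_k(x_1)$. If $d_k\le1$, then $\langle h_k(x_i),h_k(x_1)\rangle\ge\frac12$, so splitting implies $|\langle g,h_k(x_1)\rangle|\le2\max_i|\langle g,h_i^\perp\rangle|$. The two sides are independent, so this has probability at most $C\sqrt\Lambda\,d_k$. The same bound is trivial if $d_k>1$. Hence $\E f_k\le C\Delta\sqrt\Lambda\,\E d_k$.
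\end{proof}

\subsection{Spectrum at Initialization}

Let $J_k(x)=S_{l-1}A_{l-1}\cdots S_{k+1}A_{k+1}S_k$ for $k\in[1:l-1]$, so that $b_k=J_k^*A_l^*$. Define the $n\times n$ matrices
\[
B_k=\left[\tfrac1m\tr(J_k(x_i)J_k(x_{i'})^*)\right],\qquad
\Sigma_k=\left[\tfrac1m\tr(S_k(x_i)S_k(x_{i'}))\right],\qquad
\Pi_k=\Sigma_k\circ\cdots\circ\Sigma_{l-1}.
\]
All three are positive semidefinite with unit diagonal. The matrix $B_k$ is the Gram matrix of the vectors $b_k(x_i)$ averaged over $A_l$, while $\Pi_k$ depends only on the signs. The entries of $B_k$ are compared below with the empirical quantity $\Pi_k$ instead of a deterministic limit, which gains a factor $m^{-1/2}$.

\begin{proposition}[Signs determine the backpropagation inner products]\label{prop:product}~\\
If $m\ge4$ and $l/2\le k\le l-1$, then $\E\|B_k-\Pi_k\|_F^2\le Cn^2/m^2$.
\end{proposition}
\begin{proof}
The diagonals agree. Fix two distinct data points $x,x'$, and write $S_q,S_q'$ for their sign matrices. Set $R_{k-1}=\Id$ and $R_q=S_qA_qR_{q-1}A_q^*S_q'$ for $q\in[k:l-1]$. These matrices are orthogonal and $R_{l-1}=J_k(x)J_k(x')^*$. Write $S_q'S_q=\Id-2P$, where $P$ is a coordinate projection of rank $n_q$. With $t_q=\frac1m\tr R_q$ and $\sigma_q=1-2n_q/m$, we have
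\[
t_q=\sigma_qt_{q-1}-\tfrac2m\xi_q,\qquad\xi_q=\tr(MR),
\]
where $M=A_q^*PA_q$ and $R$ is the symmetric part of $R_{q-1}-t_{q-1}\Id$. Note that $\tr R=0$, $\|R\|\le2$ and $\|M\|_F^2=\tr M=n_q$.

Let $E$ be a plane containing $h_q(x)$ and $h_q(x')$, determined by the earlier layers. Let $\mathcal F_q$ be generated by the earlier layers and the restriction of $A_q$ to $E$. Write $M$ and $R$ in blocks according to $\R^m=E\oplus E^\perp$. Then $P$, $M_{11}$ and $R$ are $\mathcal F_q$-measurable. The conditional law of $A_q$ is invariant under right multiplication by orthogonal maps fixing $E$ pointwise. So $\xi_q$ has the same conditional law as
\[
\langle M_{11},R_{11}\rangle+2\langle M_{21},OR_{21}\rangle+\langle M_{22},OR_{22}O^*\rangle,
\]
with $O$ an independent Haar orthogonal map of $E^\perp$. The mean over $O$ is
\[
\bar\xi_q=\langle M_{11},R_{11}\rangle+\frac{(n_q-\tr M_{11})\tr R_{22}}{m-2},
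\]
which is $\mathcal F_q$-measurable. Let $v_q=\tr M_{11}+n_q/m\in[0,3]$. As $|\tr R_{22}|=|\tr R_{11}|\le4$, we have $|\bar\xi_q|\le Cv_q$.

The second term has variance $4\|M_{21}R_{21}^*\|_F^2/(m-2)\le Cn_q/m$. The orthogonal group of $E^\perp$ acts irreducibly on traceless symmetric matrices, a space of dimension $m(m-3)/2$. By Schur's orthogonality relations, the third term has variance at most $2\|M_{22}\|_F^2\|R_{22}\|_F^2/(m(m-3))\le Cn_q/m$. Hence $\E[(\xi_q-\bar\xi_q)^2\mid\mathcal F_q]\le Cv_q$.

Whether a row of $A_q$ separates the two inputs depends only on the direction of its projection onto $E$. This direction is uniform and independent of the squared length of the projection, whose mean is $2/m$. With $\vartheta_q\le\pi\sqrt{z_q}$ denoting the angle between the activations, the mean of $v_q$ given the earlier layers is thus $\bar v_q=3\Delta\vartheta_q/\pi$. By \eqref{eq:upper}, $\|\bar v_q\|_2\le C/q$, so $\sum_q\|\bar v_q\|_2\le C$ because $k\ge l/2$. Since $v_q-\bar v_q$ are martingale differences and $v_q^2\le3v_q$, we get $\|\sum_qv_q\|_2\le C$.

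Finally, $e_q=t_q-\sigma_k\cdots\sigma_q$ satisfies $e_{k-1}=0$ and $e_q=\sigma_qe_{q-1}-\frac2m\bar\xi_q-\frac2m(\xi_q-\bar\xi_q)$. Split $e_q$ into the two solutions driven by the two forcing terms. As $|\sigma_q|\le1$, the first is bounded by $\frac Cm\sum_qv_q$. As $\sigma_q$ is $\mathcal F_q$-measurable, the second moment of the second grows by at most $Cm^{-2}\E v_q$ in step $q$. So $\|e_{l-1}\|_2\le C/m$, and summing over the entries gives the claim.
\end{proof}

\begin{proposition}[Smallest eigenvalue of $\Pi_k$]\label{prop:signs}~\\
Let $\tau=\lceil c_2l\Lambda^{-3/2}\rceil$ for a sufficiently small absolute constant $c_2\le\frac18$. Under \eqref{eq:width}, with probability at least $0.996$ we have $\lambda_{\min}(\Pi_k)\ge c\mu$ for all $k\le l-\tau$.
\end{proposition}
\begin{proof}
By (F1) it suffices to treat $k=l-\tau$. Let $W=[l-\tau:l-1]$. Denoting $s_{q,j}=[S_q(x_i)_{j,j}:i\in[1:n]]\in\{\pm1\}^n$, we have $\Sigma_q=\frac1m\sum_{j=1}^ms_{q,j}\otimes s_{q,j}$. We first bound $\sum_{q\in W}\Sigma_q$ from below and then pass to the product.

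Consider nonzero vectors with matrix of cosines $\rho$, such that $1-\rho_{i,i'}^2\ge s^2$ for $i\ne i'$. The signs of their inner products with a uniformly random direction have second moment matrix $\frac2\pi\arcsin(\rho)=\sum_{p\text{ odd}}\alpha_p\rho^{\circ p}$, where $\alpha_p\ge cp^{-3/2}$. As in \citet{Oymak2020}, we keep only high powers. For $p\ge2s^{-2}\log(2n)$, the off-diagonal entries of $\rho^{\circ p}$ are at most $1/(2n)$ in absolute value, so $\rho^{\circ p}\succeq\frac12\Id$. Therefore
\begin{equation}\label{eq:arcsin}
\tfrac2\pi\arcsin(\rho)\succeq cs\Lambda^{-1/2}\Id.
\end{equation}

Apply \eqref{eq:lower} with $p=cm$, Markov's inequality and the monotonicity of $z_k$. With probability at least $1-n^2e^{-cm}$, the angle between the activations of any two data points, in every layer, has sine at least $c/(\delta^{-1}+\Delta l)$.

Now expose the rows of $A_1,A_2,\dots$ one at a time. Let $q\in W$ and $j\le\lceil r/2\rceil$. Given the past, row $j$ of $A_q$ is uniform on the sphere of the orthogonal complement of the first $j-1$ rows. This complement is a uniformly random subspace of dimension at least $m/2$, independent of the earlier layers. Call $(q,j)$ \emph{good} if the conclusion of (F4) holds for this subspace and all planes spanned by two of the $h_q(x_i)$. For good $(q,j)$, the projection reduces the sine of each angle by a factor of at most $4$. By Markov's inequality, at least half of the $\tau\lceil r/2\rceil$ pairs are good with probability at least $1-Cn^2e^{-cm}$.

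On these two events, \eqref{eq:arcsin} shows that the conditional expectations of the matrices $\frac1ms_{q,j}\otimes s_{q,j}$ sum to at least
\[
\frac{c\tau\Delta}{\sqrt\Lambda(\delta^{-1}+\Delta l)}\Id\succeq2c_3\mu\Id
\]
for an absolute constant $c_3\le1$. Each of these matrices has norm $n/m$. By (F3) and \eqref{eq:width}, with probability at least $0.997$ we have
\begin{equation}\label{eq:sum}
\sum_{q\in W}\Sigma_q\succeq c_3\mu\Id.
\end{equation}

If $\tau=1$, we are done. Otherwise $\tau\le2c_2l\Lambda^{-3/2}$, and Proposition~\ref{prop:splitting} gives $\E\sum_{q\in W}f_q\le Cc_2$. For small $c_2$, we then have $\sum_{q\in W}f_q\le\frac12$ with probability at least $0.999$. Write $\Sigma_q=(1-f_q)\one\otimes\one+Z_q$, where $Z_q\succeq0$ collects the splitting neurons, and let $Z=\sum_{q\in W}Z_q$. Expand the product and use (F1) to discard the terms containing two or more $Z_q$. As $\prod_q(1-f_q)\ge\frac12$, this gives
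\[
\Pi_{l-\tau}\succeq\tfrac12(\one\otimes\one+Z).
\]
The entries of $Z$ are at most $\frac12$ in absolute value. Decompose $a\in\R^n$ as $a=a_\perp+\frac tn\one$ with $t=\langle a,\one\rangle$. By \eqref{eq:sum},
\[
c_3\mu\|a_\perp\|^2\le\langle a_\perp,Za_\perp\rangle\le2\langle a,Za\rangle+t^2.
\]
Since $\|a\|^2=\|a_\perp\|^2+t^2/n$, we conclude that $c_3\mu\|a\|^2\le2\langle a,Za\rangle+2t^2\le4\langle a,\Pi_{l-\tau}a\rangle$.
\end{proof}

It remains to remove the average over the last layer. We apply (F2) twice, following the iteration of the noncommutative Khintchine inequality by \citet{Haagerup1993}.

\begin{proposition}[Concentration with respect to the last layer]\label{prop:readout}~\\
Let $T_1,\dots,T_n$ be linear isometries from $\R^m$ into a Euclidean space, let $v$ be uniform on the unit sphere and let $\Gamma=[\langle T_iv,T_{i'}v\rangle]$. If $\E\Gamma\succeq\lambda\Id$ and $m\ge Cn\lambda^{-1}\log(2n)\log(2mn)$, then $\Gamma\succeq\frac\lambda4\Id$ with probability at least $0.999$.
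\end{proposition}
\begin{proof}
Let $U_i=\sum_j((\E\Gamma)^{-1/2})_{i,j}T_j$ and $U_a=\sum_ia_iU_i$ for $a\in\R^n$. Then $\|U_a\|_F^2=m\|a\|^2$. Moreover $\sum_i\|U_iu\|^2\le\lambda^{-1}\sum_j\|T_ju\|^2$ for all $u$, and similarly for the adjoints. With $\epsilon=n/(\lambda m)\le1$, this reads
\begin{equation}\label{eq:whitened}
\sum_iU_i^*U_i\preceq\epsilon m\Id\qquad\text{and}\qquad\sum_iU_iU_i^*\preceq\epsilon m\Id.
\end{equation}
Define $Q(g,g')=[\frac1m\langle U_ig,U_jg'\rangle]$ and let $g,g'$ be independent standard Gaussian vectors, so that $\E Q(g,g)=\Id$. The difference $Q(g,g)-Q(g',g')$ has the same law as $Q(g,g')+Q(g',g)$. By Jensen's inequality, $D=\E\|Q(g,g)-\Id\|\le2\E\|Q(g,g')\|$.

Given $g'$, the two variance parameters of $Q(g,g')$ in (F2) are $\|Z\|^2$ and $\|Z'\|^2$, where $Z,Z':\R^n\to(\R^m)^n$ are defined by
\[
Za=\left[\tfrac1mU_a^*U_jg':j\in[1:n]\right]\qquad\text{and}\qquad Z'a=\left[\tfrac1mU_i^*U_ag':i\in[1:n]\right].
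\]
By \eqref{eq:whitened}, $\|Z'\|^2\le\epsilon\|Q(g',g')\|$, so $\E\|Z'\|\le\sqrt\epsilon(1+D)$. The matrix $Z$ is Gaussian. By \eqref{eq:whitened} again, $\E\|Za\|^2=m^{-2}\sum_j\|U_j^*U_a\|_F^2\le\epsilon\|a\|^2$, and for $u=[u_1,\dots,u_n]$ we have
\[
\E\|Z^*u\|^2=\frac1{m^2}\sum_i\Big\|\sum_jU_j^*U_iu_j\Big\|^2\le\frac\epsilon m\sum_{i,j}\|U_iu_j\|^2\le\epsilon^2\|u\|^2.
\]
So (F2) gives $\E\|Z\|\le\sqrt{2\epsilon\log(2mn)}$. Altogether $D\le C\sqrt{\epsilon\log(2n)\log(2mn)}\,(1+D)$, and our assumption yields $D\le10^{-4}$. With probability at least $0.999$ we then have both $Q(g,g)\succeq\frac12\Id$ and $\|g\|^2\le2m$. Taking $v=g/\|g\|$ gives $\Gamma\succeq\frac14\E\Gamma$.
\end{proof}

\begin{theorem}[The spectrum of $K(\theta_0)$ above the threshold]\label{thm:init}~\\
Under \eqref{eq:width}, with probability at least $0.994$ we have
\[
c\mu\frac ln\le\lambda_{\min}(K(\theta_0))\le\lambda_{\max}(K(\theta_0))\le l.
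\]
\end{theorem}
\begin{proof}
The upper bound holds since $\tr K(\theta_0)=l$. Let $I=[\lceil l/2\rceil:l-\tau]$, which has at least $l/8$ elements. Define the isometries
\[
T_iv=|I|^{-1/2}\left[(J_k(x_i)^*v)\otimes h_k(x_i):k\in I\right],
\]
which do not depend on $A_l$. With $v=A_l^*$ and $\Gamma$ as in Proposition~\ref{prop:readout}, we have $nK(\theta_0)\succeq|I|\,\Gamma$. The expectation of $\Gamma$ over $A_l$ is $|I|^{-1}\sum_{k\in I}H_k\circ B_k$, where $H_k$ is the Gram matrix of the unit vectors $h_k(x_i)$. By (F1), its smallest eigenvalue is at least
\[
\min_{k\in I}\lambda_{\min}(\Pi_k)-\frac1{|I|}\sum_{k\in I}\|B_k-\Pi_k\|_F.
\]
The first term is at least $c\mu$ with probability $0.996$ by Proposition~\ref{prop:signs}. The second is at most $Cn/m$ with probability $0.999$ by Proposition~\ref{prop:product} and Markov's inequality. By \eqref{eq:width}, the difference is at least $c\mu/2$, and Proposition~\ref{prop:readout} applies conditionally on $A_1,\dots,A_{l-1}$.
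\end{proof}

The number of parameters grows linearly with $l$, so one might expect depth to make up for a lack of width. The scarcity of splitting neurons rules this out.

\begin{theorem}[The spectrum of $K(\theta_0)$ below the threshold]\label{thm:narrow}~\\
For any $m\ge\max\{m_0,2\}$, with probability at least $0.99$ we have
\[
\frac{\lambda_{\min}(K(\theta_0))}{l}\le C\exp\left(-\frac{cn}{m\Lambda^{3/2}}\right)+\frac{C\Lambda}{\Delta l}.
\]
In particular, if $m\le n\Lambda^{-3}$ and $\Delta l\ge e^{\Lambda^{3/2}}$, then $\kappa(K(\theta_0))\ge cn^{-1}e^{c\Lambda^{3/2}}$.
\end{theorem}
\begin{proof}
Let $s=c_4n/(m\Lambda^{3/2})$ for a small constant $c_4$, and let $k_0=\lceil\max\{le^{-s},\Lambda/\Delta\}\rceil$. Since $\lambda_{\min}\le l$, we may assume that $s\ge1$ and $k_0<l$. By Proposition~\ref{prop:splitting}, the expected number of splitting neurons in layers $k\ge k_0$ is at most $Cm\Lambda^{3/2}s=Cc_4n$, and $\E\sum_{k\ge k_0}d_k^2\le C\Lambda^2/(\Delta^2k_0)\le C\Lambda/\Delta$. So with probability at least $0.99$, there are fewer than $n/2$ such neurons and $\sum_{k\ge k_0}d_k^2\le C'\Lambda/\Delta$.

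On this event, there is a unit vector $a\in\R^n$ with $\sum_ia_i=0$ and $\sum_ia_ib_{k,j}(x_i)=0$ for each splitting neuron $(k,j)$ with $k\ge k_0$. In every other coordinate, the sign does not depend on $i$. By downward induction from $b_l=1$, we obtain $\sum_ia_ib_k(x_i)=0$ for all $k\ge k_0$. For such $k$,
\[
\Big\|\sum_ia_ib_k(x_i)\otimes h_k(x_i)\Big\|_F^2=\Big\|\sum_ia_ib_k(x_i)\otimes(h_k(x_i)-h_k(x_1))\Big\|_F^2\le nd_k^2.
\]
For $k<k_0$ the left side is at most $n$. Thus $\langle a,K(\theta_0)a\rangle\le k_0+C'\Lambda/\Delta$, which is the first claim. The second follows since the diagonal entries of $K(\theta_0)$ equal $l/n$.
\end{proof}

\subsection{Stability of Backpropagation}

Fix a unit input $x$ and define $Q_1=A_1$ and $Q_{k+1}=A_{k+1}S_kQ_k$ for $k\in[1:l-1]$, so that
\[
u_k=Q_kx\qquad\text{and}\qquad Q_k^*b_k=Q_l^*.
\]
The matrix $S_kQ_k$ is orthogonal and independent of $A_{k+1}$. Hence $Q_1,\dots,Q_l$ are \emph{independent}, with $Q_1,\dots,Q_{l-1}$ Haar orthogonal and $Q_l$ uniform on the sphere.

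We add the output $o=(l,1)$ to the set of neurons and write $\nu_{k,j}$ for the $j$th row of $Q_k$. For a set $I$ of neurons, let $V_I$ be the matrix with rows $\nu_\alpha$, $\alpha\in I$. Let $T_I$ have entries $\langle\nu_\alpha,\nu_{\alpha'}\rangle$ if $\alpha'$ lies in an earlier layer than $\alpha$, and $0$ otherwise. Rows from the same layer are orthonormal, so
\begin{equation}\label{eq:VT}
V_IV_I^*=\Id+T_I+T_I^*\qquad\text{and}\qquad\|V_I\|^2\le1+2\|T_I\|.
\end{equation}
We write $u_I=[u_\alpha:\alpha\in I]$ for the corresponding preactivations.

\begin{proposition}[Neurons near their kinks are nearly orthogonal]\label{prop:triangular}~\\
Given $\beta\in(0,\frac14]$, let $\varkappa=c_5\beta^3/(1+\Delta l)$ for a sufficiently small absolute constant $c_5\le\frac18$. Call $I$ \emph{admissible} if $\|u_{I\setminus\{o\}}\|\le\varkappa$. With probability at least $1-Ce^{-c\beta^2m}$, every admissible $I$ satisfies $\|T_I\|\le\beta$.
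\end{proposition}
\begin{proof}
Condition on $u_1,\dots,u_l$, which determines the admissible sets. Write $Q_k^*a=\langle u_k,a\rangle x+R_ka$. The maps $R_k$ are conditionally independent, and $R_ka$ is uniform on a sphere of radius at most $\|a\|$ in $x^\perp$. Let $I$ be admissible and let $a,a'$ be unit vectors supported on $I$, with components $a_k,a_k'$ in layer $k$. With $s_k=\sum_{q<k}R_qa_q'$, we have
\begin{equation}\label{eq:bilinear}
\langle a,T_Ia'\rangle=\sum_k\langle u_k,a_k\rangle\sum_{q<k}\langle u_q,a_q'\rangle+\sum_k\langle R_ka_k,s_k\rangle.
\end{equation}
By the Cauchy--Schwarz inequality, the first sum is at most $(1+\varkappa)\varkappa\le2\varkappa$ in absolute value. Let $M(a,a')$ be the second sum restricted to those $k$ with $\|s_k\|\le2$. By (F5), it is a martingale with sub-Gaussian variance proxy $4/(m-1)$, so that
\[
\Prob(|M(a,a')|>\beta/4)\le2e^{-\beta^2m/256}.
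\]
For each admissible $I$, fix a $\frac14$-net of the unit sphere of $\R^I$ with at most $9^{|I|}$ points.

Suppose that $|M(a,a')|\le\beta/4$ for all admissible $I$ and all $a,a'$ in the net of $I$. We show that $\|T_I\|\le\beta$ by induction on $|I|$. If $a_k\ne0$, then the part $I'$ of $I$ in the layers before $k$ is an admissible proper subset. So $\|s_k\|\le\|V_{I'}\|\le2$ by the induction hypothesis and \eqref{eq:VT}. Thus $M(a,a')$ equals the second sum in \eqref{eq:bilinear}, and the net gives $\|T_I\|\le2(2\varkappa+\beta/4)\le\beta$.

The failure probability is therefore at most $2e^{-\beta^2m/256}\,\E\sum_{I\text{ admissible}}81^{|I|}$. The vectors $u_1,\dots,u_{l-1}$ are independent and uniform on the sphere. Write a standard Gaussian vector as $g=\|g\|u_k$ and apply Jensen's inequality in $\|g\|^2$. For $H\subset[1:r]$ and $s>0$, this gives
\[
\E e^{-s\|u_{k,H}\|^2}\le\E e^{-s\|g_H\|^2/m}\le(m/(2s))^{|H|/2}.
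\]
Bounding the indicator of admissibility by $\exp(s\varkappa^2-s\|u_{I\setminus\{o\}}\|^2)$, we obtain
\[
\E\sum_{I\text{ admissible}}81^{|I|}\le82e^{s\varkappa^2}\left(1+81\sqrt{m/(2s)}\right)^{rl}\le82\exp\left(s\varkappa^2+58\,\Delta ml\sqrt{m/s}\right).
\]
The choice $s=m(\Delta l)^{2/3}\varkappa^{-4/3}$ makes the exponent equal to $59m(\Delta l\varkappa)^{2/3}\le59c_5^{2/3}\beta^2m$. This is at most $\beta^2m/512$ for small $c_5$.
\end{proof}

The exponent $\frac23$ is familiar from the layerwise count of sign changes in \citet{AllenZhu2019}. Here a single count covers the whole network, and depth enters only through the radius.

\begin{theorem}[Stability at any depth]\label{thm:stability}~\\
Given a unit input $x$ and $\epsilon\in(0,1]$, with probability at least $1-Ce^{-c\epsilon^2m}$ we have
\[
\|G(x,\tilde\theta)-G(x,\theta_0)\|\le\epsilon\sqrt l
\]
simultaneously for all $\tilde\theta=[\tilde A_1,\dots,\tilde A_l]$ with $\sum_k\|\tilde A_k-A_k\|\le c\epsilon^3/(1+\Delta l)$.
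\end{theorem}
\begin{proof}
We work on the event of Proposition~\ref{prop:triangular} with $\beta=\epsilon/8$. Let $E_k=\tilde A_k-A_k$ and assume that $\rho=\sum_k\|E_k\|\le\varkappa/8$. Tildes denote quantities evaluated at $\tilde\theta$. As $\phi$ preserves norms and is $1$-Lipschitz, we have
\begin{equation}\label{eq:forward}
\|\tilde h_k\|\le e^\rho,\qquad\|\tilde u_k-u_k\|\le2\rho,\qquad\|\tilde h_k-h_k\|\le2\rho.
\end{equation}
Write $\tilde S_k=(\Id-D_k)S_k$. The diagonal matrix $D_k$ has entries in $[0,2]$, and it is supported on the set $F$ of neurons $\alpha\ne o$ with $u_\alpha\tilde u_\alpha\le0$. For $\alpha\in F$, both $|u_\alpha|$ and $|\tilde u_\alpha|$ are at most $|\tilde u_\alpha-u_\alpha|$.

We first show that $F$ is admissible. Let $e_k=Q_k^*E_k\tilde h_k$, so that $\sum_k\|e_k\|\le2\rho$. For $k+1\le l-1$, the forward pass reads $Q_{k+1}^*\tilde u_{k+1}=Q_k^*\tilde u_k-Q_k^*D_k\tilde u_k+e_{k+1}$. Consequently
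\[
\tilde u_k-u_k=Q_k\sum_{q\le k}e_q-Q_k\sum_{q<k}Q_q^*D_q\tilde u_q\qquad\text{for }k\in[1:l-1].
\]
Order $F$ by layers and let $I$ be an initial segment. Restricting this identity to $I$ gives
\[
(\tilde u-u)_I=\psi-T_I(D\tilde u)_I.
\]
Here $\psi$ is the sum over $q$ of the restrictions of $V_Ie_q$ to the layers $k\ge q$, so $\|\psi\|\le2\rho\|V_I\|$. We also have $\|(D\tilde u)_I\|\le2\|(\tilde u-u)_I\|$. If $I$ is admissible, then $\|T_I\|\le\frac14$, and \eqref{eq:VT} yields
\[
\|u_I\|\le\|(\tilde u-u)_I\|\le4\sqrt{3/2}\,\rho\le5\rho.
\]
By \eqref{eq:forward}, adding the next element of $F$ increases $\|u_I\|$ by at most $2\rho$, and $7\rho\le\varkappa$. By induction, $F$ is admissible, and hence so is $F\cup\{o\}$.

We turn to the backward pass. Define $\hat b_l=1$ and $\hat b_k=\tilde S_kA_{k+1}^*\hat b_{k+1}$, with the new signs and the old weights. Expanding the product gives $\|\tilde b_k-\hat b_k\|\le e^\rho-1\le2\rho$. Let $g_k=Q_k^*\hat b_k$, so that $g_l=\nu_o$. Since $S_kA_{k+1}^*=Q_kQ_{k+1}^*$, we have $g_k=g_{k+1}-Q_k^*\chi_k$ with $\chi_k=D_kQ_kg_{k+1}$. Therefore $g_k=\nu_o-\sum_{q=k}^{l-1}Q_q^*\chi_q$. The vector $\chi=[\chi_k]$ is supported on $F$ and solves
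\[
\chi=D(V_F\nu_o-T_F^*\chi).
\]
The vector $V_F\nu_o$ is a row of $T_{F\cup\{o\}}$, so its norm is at most $\beta$. Thus $\|\chi\|\le2\beta+2\beta\|\chi\|$, which gives $\|\chi\|\le4\beta$. It follows that
\[
\|\hat b_k-b_k\|=\|g_k-\nu_o\|\le\|V_F\|\,\|\chi\|\le5\beta.
\]
Together with \eqref{eq:forward}, this shows that $\|\tilde b_k\otimes\tilde h_k-b_k\otimes h_k\|_F\le8\beta=\epsilon$ for every $k$.
\end{proof}

\subsection{Spectrum During Training}

\begin{definition}[Gradient descent]~\\
Given a feature learning strength $\gamma>0$, let $\alpha=(1+\Delta l)/\gamma$. Given labels $y\in\R^n$, define
\[
F(x,\theta)=\alpha\left(N(x,\theta)-N(x,\theta_0)\right)\qquad\text{and}\qquad\Ell(\theta)=\frac1{2n}\sum_{i=1}^n(F(x_i,\theta)-y_i)^2.
\]
Gradient descent on all layers, with no orthogonality constraint, is the iteration
\[
\theta_{t+1}=\theta_t-\frac{1}{4\alpha^2l}\cdot\frac\alpha n\sum_{i=1}^n(F(x_i,\theta_t)-y_i)\,G(x_i,\theta_t).
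\]
\end{definition}

The factor $1+\Delta l$ compensates for the contraction of distances in Proposition~\ref{prop:distances}. Since our activations and our last layer have unit norm, the parameterization of \citet{Jacot2018} corresponds to $\gamma$ of order $m^{-1/2}$. The maximal update scaling of \citet{Yang2021} corresponds to $\gamma$ independent of $m$. Subtracting the initial output follows \citet{Chizat2019}.

\begin{theorem}[Global convergence at any depth]\label{thm:training}~\\
Given a dataset as in Definition~\ref{def:data}, any $l\ge2$ and any $m\ge m_0$ satisfying \eqref{eq:width}, the following holds with probability at least $0.99$. For all labels with $\|y\|\le\sqrt n$, all $\gamma\in(0,c(\mu/n)^2]$ and all $t\ge0$, we have
\[
\Ell(\theta_t)\le\left(1-c\frac\mu n\right)^t\Ell(\theta_0)
\qquad\text{and}\qquad
c\mu\frac ln\le\lambda_{\min}(K(\theta_t))\le\lambda_{\max}(K(\theta_t))\le2l.
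\]
The iterates converge to a parameter $\theta_\infty$ with zero loss. Moreover, the difference of the last hidden features $\mathcal D(\theta)=h_l(x_1,\theta)-h_l(x_2,\theta)$ satisfies
\begin{equation}\label{eq:features}
\frac{\|\mathcal D(\theta_\infty)-\mathcal D(\theta_0)\|}{\|\mathcal D(\theta_0)\|}\ge c\gamma\left(|y_1-y_2|-\frac{C}{1+\Delta l}\sqrt{\frac{n}{\mu l}}\right).
\end{equation}
\end{theorem}
\begin{proof}
Let $\sigma^2=c\mu l/n\le l$ be the lower bound of Theorem~\ref{thm:init}, and let $\epsilon=\sigma/(8\sqrt l)$. We work on the intersection of the event of Theorem~\ref{thm:init}, the events of Theorem~\ref{thm:stability} for all $x_i$, and the event $\|\mathcal D(\theta_0)\|\le C/(1+\Delta l)$. By \eqref{eq:width} and \eqref{eq:upper}, it has probability at least $0.99$.

Let $\mathcal J(\theta)$ be the matrix with rows $n^{-1/2}G(x_i,\theta)$, so that $K=\mathcal J\mathcal J^*$, and let $\mathcal J_t=\mathcal J(\theta_t)$. Let $\mathcal B$ be the Euclidean ball around $\theta_0$ of radius $c\epsilon^3/((1+\Delta l)\sqrt l)$. Since $\sum_k\|\tilde A_k-A_k\|\le\sqrt l\,\|\tilde\theta-\theta_0\|$, we have $\|\mathcal J(\theta)-\mathcal J_0\|\le\sigma/8$ on $\mathcal B$. This gives the spectral bounds at every point of $\mathcal B$.

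We need a mean value formula in the presence of kinks. Along a segment in parameter space, $N(x_i,\cdot)$ is Lipschitz. The segment is covered by finitely many sets, one for each choice of sign matrices with entries $\pm1$. On each set, $N(x_i,\cdot)$ agrees with a polynomial whose gradient is the corresponding $G$. A subset of a line has at most countably many isolated points, so almost everywhere the derivative along the segment is given by one of these $G$. Hence for $\theta,\theta'\in\mathcal B$ we can write $N(x_i,\theta')-N(x_i,\theta)=\langle\bar G_i,\theta'-\theta\rangle$ with $\|\bar G_i-G(x_i,\theta_0)\|\le\epsilon\sqrt l$.

The rest is the usual path length argument \citep{Oymak2019}. Let $\eta=1/(4l)$ and $R_t=\alpha^{-1}n^{-1/2}[F(x_i,\theta_t)-y_i]_i$, so that $\theta_{t+1}=\theta_t-\eta\mathcal J_t^*R_t$ and $\|R_0\|\le\gamma/(1+\Delta l)$. The assumption on $\gamma$ ensures that the radius of $\mathcal B$ is at least $3\|R_0\|/\sigma$. We prove by induction that
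\begin{equation}\label{eq:path}
\sum_{t'<t}\|\theta_{t'+1}-\theta_{t'}\|\le\frac{9}{4\sigma}(\|R_0\|-\|R_t\|).
\end{equation}
Assume \eqref{eq:path} for $t$. Then $\theta_t\in\mathcal B$ and $\|R_t\|\le\|R_0\|$. The next step has length at most $\frac98\eta\sqrt l\,\|R_0\|\le\frac9{32}\|R_0\|/\sigma$, so $\theta_{t+1}\in\mathcal B$ as well. The mean value formula gives
\[
R_{t+1}=R_t-\eta\bar{\mathcal J}\mathcal J_t^*R_t\qquad\text{with}\qquad\|\bar{\mathcal J}-\mathcal J_0\|\le\sigma/8.
\]
Let $q=\mathcal J_0^*R_t$, so that $\|q\|\ge\sigma\|R_t\|$. Both $\bar{\mathcal J}^*R_t$ and $\mathcal J_t^*R_t$ lie within $\|q\|/8$ of $q$, and $\|\bar{\mathcal J}\|\le\frac98\sqrt l$. Therefore
\[
\|R_{t+1}\|^2\le\|R_t\|^2-\eta\left(\tfrac{47}{32}-\left(\tfrac98\right)^4\eta l\right)\|q\|^2\le\|R_t\|^2-\eta\|q\|^2\le(1-\eta\sigma^2)\|R_t\|^2.
\]
It follows that $\|R_t\|-\|R_{t+1}\|\ge\frac12\eta\sigma\|q\|\ge\frac49\sigma\|\theta_{t+1}-\theta_t\|$, completing the induction. As $\eta\sigma^2=c\mu/(4n)$, we obtain the rate. By \eqref{eq:path} the iterates converge, and the limit has zero loss by continuity.

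Finally, let $A_l^\infty$ be the last layer of $\theta_\infty$. By \eqref{eq:path}, $\|A_l^\infty\|\le2$ and $\|A_l^\infty-A_l\|\le3\gamma/((1+\Delta l)\sigma)$. Since the labels are interpolated,
\[
\frac{\gamma|y_1-y_2|}{1+\Delta l}=|A_l^\infty\mathcal D(\theta_\infty)-A_l\mathcal D(\theta_0)|\le2\|\mathcal D(\theta_\infty)-\mathcal D(\theta_0)\|+\|A_l^\infty-A_l\|\,\|\mathcal D(\theta_0)\|.
\]
Using $\|\mathcal D(\theta_0)\|\le C/(1+\Delta l)$ gives \eqref{eq:features}.
\end{proof}

\begin{remark}[The effect of depth and of $\Delta$]~\\
The depth enters the required width, the admissible range of $\gamma$ and the rate only through $\mu$, which increases with $\Delta l$. A width that suffices at one depth therefore suffices at every larger depth. Once $\Delta l\ge\delta^{-1}$, we have $\mu\ge\frac12\Lambda^{-2}$ and the separation no longer matters. Width of order $n\Lambda^4$ is then enough, and $\kappa(K(\theta_t))\le Cn\Lambda^2$ for all $t$. This is within a factor $C\Lambda^2$ of the value $1+\frac n3$ obtained at infinite width and depth. The absolute value reaches this regime with the fewest layers, in line with \citet{Terjek2025a}.
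\end{remark}

\begin{remark}[Feature learning]~\\
Fix the dataset, $\Delta$ and an admissible $\gamma$, and suppose that $y_1\ne y_2$. As $m$ and $l$ grow, in any order, the right side of \eqref{eq:features} tends to a positive constant. The hidden features thus move by a nonvanishing fraction of their mutual distance.
\end{remark}

\begin{remark}[Centering by a constant]~\\
The event in Theorem~\ref{thm:training} does not depend on the labels, so they may depend on $\theta_0$. By \eqref{eq:upper}, $\alpha(N(x_i,\theta_0)-N(x_1,\theta_0))$ has second moment at most $C/(\gamma^2m)$. If in addition $m\ge C\gamma^{-2}$, these terms can be absorbed into the labels with probability $0.99$. The bounds on the loss and the spectrum then also hold for the model $\alpha(N(x,\theta)-N(x_1,\theta_0))$, which is an MLP with a fixed output bias. The required width is still independent of the depth.
\end{remark}

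\section{Limitations and Future Directions}\label{limitations}

Our results treat a weak form of the feature learning regime. The strength $\gamma$ does not vanish with the width or the depth, but it must be small in terms of $n$, and the NTK stays within constant factors of its initial value. We do not prove convergence for arbitrary $\gamma$. This would require controlling trajectories that stay on a number of kinks comparable to the width, and we consider it the most important question left open.

The proofs also depend on exact isometry of the layers at initialization, so they do not cover Gaussian weights or the entrywise ReLU. Theorem~\ref{thm:narrow} shows that nearly linear width is necessary for good conditioning at initialization, but not that gradient descent fails below it, and the logarithmic gap between the two sides of the threshold remains open. Finally, we only study the training loss with scalar outputs. Extending the analysis to the test error and to orthogonal convolutional layers would bring it closer to the very deep networks trained by \citet{Xiao2018}.

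\end{document}
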